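\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\VC}{V_{\mathbb{C}}}

\begin{document}

\title{The COIL Estimator: Design-Based Inference with Unknown Logistic Assignment Probabilities and Leverage up to Order $1/\log N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Design-based estimators of the average treatment effect are unbiased for arbitrary potential outcomes because the assignment probabilities are known. We suppose instead that $N$ independent assignments follow a logistic regression, or a regression with another known analytic link of positive slope. The coefficients are unknown, and the linear predictor has a known bound. Covariates and potential outcomes are fixed, and no model relates them. Let $h$ be the largest leverage of the covariate matrix. We introduce the COIL (``COmplex Inverse-probability Leave-one-out'') estimator. If $h\le c_0/\log N$ for a small constant $c_0$, its bias is at most $e^{-c/h}$ and its root mean squared error is $O(N^{-1/2})$, in units of the root mean square outcome. If also no single outcome dominates and the variance does not degenerate, it is asymptotically normal and has a conservative variance estimate. When the leverages are of comparable size, this allows on the order of $N/\log N$ covariates. In the worst case over covariate matrices, no estimator improves on the exponent $1/h$ or the threshold $1/\log N$, except in the constants. The construction refits the regression with random complex weights whose mean is one and whose higher moments are all zero.
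\end{abstract}

\section{Introduction}

When assignment probabilities are known, inverse probability weighting estimates the average treatment effect without bias, whatever the potential outcomes may be. Aronow and Middleton \cite{AM} show that this property can survive covariate adjustment. The LOOP estimator of Wu and Gagnon-Bartsch \cite{LOOP} achieves this with any prediction algorithm, by imputing each unit's outcomes from the other units, and Zhao et al.\ \cite{Zhao} develop related estimators for generalized linear models with many covariates. In many studies, however, the probabilities are known only up to the coefficients of a regression. We ask how much of the design-based guarantee can be kept in that case, and how large the regression may be.

With few covariates the answer is classical. Rosenbaum \cite{Rosenbaum} treats weighting by a fitted logistic model as an extension of post-stratification, and explains why fitted probabilities can be better than the true ones. Heng, Shen, and Guo \cite{Heng} give a recent general framework for design-based inference with unknown probabilities. The difficulty comes when the number of covariates $q$ grows. Cattaneo, Jansson, and Ma \cite{CJM} show that two-step estimators acquire a first-order bias once $q$ is of order $\sqrt N$. Su, Mou, Ding, and Wainwright \cite{Su} study logistic weighting with no outcome model, which is the problem closest to ours. For randomly sampled units, their bias correction extends the range from about $N^{1/2}$ covariates to about $N^{2/3}$.

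Larger dimensions have been reached under other assumptions. Higher-order influence functions \cite{Robins,Liu} and the least squares imputation studied by Han and Ding \cite{HanDing} use random sampling of units, together with approximation conditions on the outcome regression and the probabilities. The analyses of \cite{Jiang,CW} allow $q$ proportional to $N$, with Gaussian covariates and linear outcomes. In the other direction, Zeng et al.\ \cite{Zeng} prove lower bounds for discrete covariates with many categories.

In this paper, covariates and potential outcomes are fixed, and only the assignments are random. The one feature of the covariates that we use is the largest leverage $h$. Our estimator solves the estimating equation for the assignment probabilities with a random weight on each unit, and averages the resulting inverse probabilities. The weights are complex numbers with mean one and with all higher moments zero. Such weights remove the bias at every order at once.

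Several ingredients have earlier sources. Real random weights on estimating equations give the generalized bootstrap of Chatterjee and Bose \cite{CB}. Stefanski \cite{Stefanski} adds imaginary Gaussian noise to estimate a function of a normal mean without bias. Bias reduction to high order has been obtained by iterating the bootstrap \cite{Koltchinskii} and by higher-order orthogonalization \cite{BJW}. Our proof replaces one variable at a time, as in Lindeberg's method. To our knowledge, the weights used here and the resulting guarantees for fixed covariates are new.

Suppose that the assignment model is correct, its linear predictor has a known bound, and $h\le c_0/\log N$. We then prove that: (1) the bias is exponentially small in $1/h$ for every table of potential outcomes; (2) the error is of order $N^{-1/2}$, and under mild further conditions the usual confidence interval is asymptotically valid; and (3) predictions from any algorithm can be incorporated by splitting the sample. For the logistic link and predictions that converge, the first-order variance is at most what it would be with known probabilities. Finally, (4) there are covariates with $h$ a larger multiple of $1/\log N$ for which no estimator attains the rate $N^{-1/2}$.

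Section \ref{motivation} explains where the question and the construction come from. Section \ref{estimator} defines the estimator and states the main theorems. We analyze the bias in Section \ref{bias} and the variance in Section \ref{variance}. Section \ref{imputing} adds outcome predictions, Section \ref{lower} proves the lower bound, and Section \ref{discussion} discusses limitations. Two technical arguments are in the appendix.

\section{Motivation}\label{motivation}

Wu and Gagnon-Bartsch \cite[Sections 4.1 and 4.2]{LOOP} show that the LOOP estimator becomes the post-stratified estimator when outcomes are imputed by stratum means and the assignment probability is constant within strata. In their calculation the probability cancels. The analyst therefore need not know it, even though there is one such probability for every stratum. With strata of size $k$, post-stratification fails only if some stratum has an empty arm, and for a given stratum the chance of this is exponentially small in $k$. Strata of size $C\log N$ are enough to make the failure negligible.

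Now consider a program in which the chance of enrollment depends additively, on the logistic scale, on the site, the month of referral, and a long list of personal characteristics. No two participants need share a probability, so there are no strata. There are still leverages, and a unit in a stratum of size $k$ has leverage $1/k$. One might hope that a regression with leverages at most $h$ is always as good as a stratification into groups of size about $1/h$. We show that this is so.

Leaving out one observation is not enough. If $\hat p_i$ is fitted without unit $i$, then $1/\hat p_i$ is independent of that unit's assignment, but it typically has a bias of order $h$. These biases need not cancel across units, and they can exceed the standard error once $h\gg N^{-1/2}$.

Our starting point is that the fit would be exact if we could replace the vector of assignments $T$ by its mean $p$. If a formula $F(y)$ is affine in each real variable $y_j$ separately, then $\E F(T)=F(p)$. It therefore suffices to modify the fit so that it is affine in each response and remains exact at $p$. Complex weights do this, up to an exponentially small error.

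\section{The COIL Estimator}\label{estimator}

\subsection{Model and Notation}

There are $N\ge2$ units. Unit $i$ has fixed covariates $Z_i\in\mathbb{R}^q$ and fixed potential outcomes $t_i,c_i\in\mathbb{R}$. The assignments $T_i\in\{0,1\}$ are independent, $p_i=P(T_i=1)$, and we observe $Y_i=T_it_i+(1-T_i)c_i$. The target is $\bar\tau=N^{-1}\sum_i\tau_i$, where $\tau_i=t_i-c_i$. Following \cite{LOOP}, we write
\[
m_i=(1-p_i)t_i+p_ic_i,\qquad U_i=\frac{T_i}{p_i}-\frac{1-T_i}{1-p_i}.
\]
We measure the size of the outcomes by $M^2=N^{-1}\sum_i(t_i^2+c_i^2)$.

Let $V\ne\{0\}$ be the column space of the $N\times q$ covariate matrix, $\VC\subset\mathbb{C}^N$ its complex span, and $H$ the orthogonal projection onto $V$. The largest leverage is $h=\max_iH_{ii}\ge1/N$. We write $\|\cdot\|$ for the Euclidean and operator norms. Products and functions of vectors are taken coordinatewise. We will often use
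\begin{equation}\label{lev}
\|x\|_\infty\le\sqrt h\,\|x\|\qquad\text{for }x\in\VC.
\end{equation}

\begin{assumption}\label{model}
We have $p_i=g(\theta_i)$ for an unknown $\theta\in V$ with $\|\theta\|_\infty\le B$. The bound $B>0$ and the function $g$ are known. The function $g$ is real analytic near $[-B,B]$, with $0<g<1$ and $g'>0$ on $[-B,B]$.
\end{assumption}

\begin{assumption}\label{leverage}
We have $h\le c_0/\log N$, where $c_0>0$ is a sufficiently small constant depending only on $g$ and $B$.
\end{assumption}

Assumption \ref{model} covers logistic, probit, and complementary log-log regression. The leverages average at most $q/N$. If the largest is within a constant factor of the average, Assumption \ref{leverage} allows $q$ of order $N/\log N$.

By continuity, we can fix $a,b\in(0,1)$, depending only on $g$ and $B$, such that $g$ is holomorphic near the rectangle
\[
R=\{z\in\mathbb{C}:|\re z|\le B+b,\ |\mathrm{Im}\,z|\le b\}
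\]
and the real parts of $g$, $1-g$, and $g'$ are at least $a$ on $R$. Let $D=\{x\in\VC:x_j\in R\text{ for all }j\}$. This set is convex and known to the analyst.

The letters $c$ and $C$ denote positive constants that depend only on $g$ and $B$ and may change from line to line. The constant $c_0$ is chosen last. Assumption \ref{leverage} then lets us absorb constant factors and fixed powers of $N$ into $e^{-c/h}$ by decreasing $c$. We do so without further comment.

\subsection{Complex Weights}

Let $\omega=4e^{\mathrm{i}\phi}$, where $\phi$ has density $(1+\frac12\cos\phi)/(2\pi)$ on $[-\pi,\pi]$. Then $\E\omega=1$ and $\E\omega^k=0$ for all $k\ge2$. If $F$ is holomorphic on $\{|w|<5\}$, integrating its power series gives
\begin{equation}\label{key}
\E F(\omega)=F(0)+F'(0),\qquad \E[\omega F(\omega)]=F(0).
\end{equation}
Think of $F(w)$ as the result of a fit in which one unit has weight $w$. The first identity leaves that unit out and then restores it to first order only. The second leaves it out altogether.

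\subsection{Leave-One-Out Inverse Probabilities}

Draw copies $\omega_1,\dots,\omega_N$ of $\omega$ and uniform variables $\xi_1,\dots,\xi_N$ on $[-\frac12,\frac12]$, independently of each other and of $T$. From now on $\omega$ denotes the whole vector. Put $\tilde T=T+\xi$; this jitter gives the responses a density, which simplifies the proofs. For weights $w\in\mathbb{C}^N$ and responses $y\in\mathbb{R}^N$, consider the equation
\begin{equation}\label{score}
H\big[w\,(y-g(x))\big]=0,\qquad x\in\VC.
\end{equation}
For the logistic link this is the weighted likelihood equation. Take $(w,y)=(\omega,\tilde T)$. If \eqref{score} has exactly one root in $D$, call it $\hat\theta$. Otherwise set $\hat\theta=0$. The COIL estimator is
\begin{equation}\label{coil}
\hat\tau=\frac1N\sum_{i=1}^NY_i\hat U_i,\qquad
\hat U_i=\re\E\left[\omega_i\left(\frac{T_i}{g(\hat\theta_i)}-\frac{1-T_i}{1-g(\hat\theta_i)}\right)\,\middle|\,T\right].
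\end{equation}
The expectation is over the simulated variables only. The weights $\hat U_i$ are bounded and do not involve the outcomes. Appendix \ref{unique} explains how to compute them.

To describe the variance, put $u_i=m_i/[p_i(1-p_i)]$. Let $v\in V$ be the weighted least squares fit of $u$ on the covariates with weights $g'(\theta_i)$, so that
\begin{equation}\label{normal}
H\big[g'(\theta)(u-v)\big]=0,
\end{equation}
and define $\sigma^2=N^{-1}\sum_ip_i(1-p_i)(u_i-v_i)^2$.

\begin{theorem}\label{main}
Under Assumptions \ref{model} and \ref{leverage}, for all potential outcomes,
\begin{align}
|\E\hat\tau-\bar\tau|&\le Me^{-c/h},\label{mainbias}\\
\E\Big[\hat\tau-\bar\tau-\frac1N\sum_{i=1}^N(u_i-v_i)(T_i-p_i)\Big]^2&\le\frac{CM^2h}{N}.\label{mainlinear}
\end{align}
In particular, $[N\,\E(\hat\tau-\bar\tau)^2]^{1/2}\le\sigma+CM\sqrt h\le CM$.
\end{theorem}

For the logistic link, $g'(\theta_i)=p_i(1-p_i)$, so $v$ minimizes the sum that defines $\sigma^2$. Hence
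\begin{equation}\label{noloss}
\sigma^2\le\frac1N\sum_{i=1}^N\frac{m_i^2}{p_i(1-p_i)},
\end{equation}
which is $N$ times the variance of the estimator $N^{-1}\sum_iY_iU_i$ that uses the true probabilities.

Theorem \ref{main} rests on the following property of the fit, which applies to the linear predictors, the probabilities, their reciprocals, and other analytic functions alike.

\begin{theorem}\label{fit}
Suppose Assumptions \ref{model} and \ref{leverage} hold. Let $\Phi(w,x)$ be holomorphic and bounded by $1$ for $\|w\|_\infty<5$ and $x$ in a neighborhood of $D$ in $\VC$. Then
\[
|\E\Phi(\omega,\hat\theta)-\E\Phi(\omega,\theta)|\le e^{-c/h}.
\]
Moreover, $\E|\hat\theta_i-\theta_i|^2\le Ch$ for every $i$.
\end{theorem}

\section{The Bias}\label{bias}

To apply \eqref{key}, we need every coordinate of the root to stay close to $\theta$. Concentration keeps each coordinate close to its own mean, so we need to know that the bias is small. But a small bias is what we hope to deduce from \eqref{key}. We prove the two facts together, by an induction that adds the noise one unit at a time. Let
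\[
y^k=(\tilde T_1,\dots,\tilde T_k,p_{k+1},\dots,p_N),\qquad 0\le k\le N.
\]

We use two standard tools. First, the phases of the $\omega_j$ and the variables $\tilde T_j$ have densities bounded below on their intervals of support. By the quantile transformation, each is a $C$-Lipschitz function of its own standard normal variable. Gaussian concentration and the Gaussian Poincar\'e inequality \cite[Theorems 5.5 and 3.20]{BLM} therefore give, for any real $L$-Lipschitz function $F$ of $(\omega,y^k)$,
\begin{equation}\label{conc}
\E e^{\lambda(F-\E F)}\le e^{C\lambda^2L^2}\quad(\lambda\in\mathbb{R}),\qquad \Var(F)\le C\,\E\|\nabla F\|^2.
\end{equation}
Here $\|\nabla F\|$ is the local Lipschitz constant. For complex functions we treat the real and imaginary parts separately.

Second, if $X_j$ are independent, centered, symmetric $N\times N$ matrices with $\|X_j\|\le L$ and $\|\sum_j\E X_j^2\|\le\nu$, then $\E\|\sum_jX_j\|\le\sqrt{2\nu\log(2N)}+\frac13L\log(2N)$ \cite[Theorem 6.1.1]{Tropp}. Define
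\[
\mu(w)=\big\|H\,\diag\big((w-1)g'(\theta)\big)H\big\|.
\]
If $H_j$ is the $j$-th column of $H$, then $\|H_jH_j^\top\|\le h$ and $\sum_j(H_jH_j^\top)^2\preceq hH$. Thus
\begin{equation}\label{matrix}
\E\mu(\omega)\le C\sqrt{h\log N}.
\end{equation}

\subsection{The Root Near the Truth}

Fix $r\in(0,b/5)$, depending only on $g$ and $B$, such that $4r+20r\sup_R|g''|\le a/2$. Appendix \ref{unique} imposes one more upper bound on $r$ of the same kind. Let
\[
\mathcal{B}=\{(w,y)\in\mathbb{C}^N\times\mathbb{R}^N:\|w\|_\infty<5,\ \|y-p\|_\infty<2\}.
\]
Let $\Omega$ be the set of $(w,y)\in\mathcal{B}$ for which $\mu(w)<4r$ and \eqref{score} has a root $x=x(w,y)$ with $\|x-\theta\|_\infty<4r$. The next lemma shows that there is only one such root. Define
\[
\rho(w,y)=\begin{cases}\max\{\mu(w),\|x(w,y)-\theta\|_\infty\},&(w,y)\in\Omega,\\ 4r,&(w,y)\in\mathcal{B}\setminus\Omega.\end{cases}
\]
Let $\chi=\chi(w,y)$ equal $1$ when $\rho\le2r$, equal $0$ when $\rho\ge3r$, and be linear in $\rho$ in between. A product with $\chi$ is defined to be zero outside $\Omega$. Put $\delta_i=\chi\cdot(x_i-\theta_i)$.

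\begin{lemma}\label{local}
The set $\Omega$ is open. On $\Omega$ the root $x(w,y)$ is unique, smooth, and holomorphic in $w$, and
\begin{equation}\label{derivative}
dx=K\big[(y-g(x))\,dw+w\,dy\big],
\end{equation}
where the matrix $K$ depends only on $(w,x)$ and $\|K\|\le2/a$. The functions $\rho$ and $\delta_i$ are $C\sqrt h$-Lipschitz on $\mathcal{B}$.
\end{lemma}

\begin{proof}
Suppose $\|w\|_\infty<5$, $\mu(w)<4r$, and $|s_j-g'(\theta_j)|\le4r\sup_R|g''|$ for all $j$. Write $w_js_j=g'(\theta_j)+(w_j-1)g'(\theta_j)+w_j(s_j-g'(\theta_j))$. The choice of $r$ gives
\begin{equation}\label{coercive}
\re\sum_jw_js_j|\Delta_j|^2\ge\frac a2\|\Delta\|^2\qquad\text{for all }\Delta\in\VC.
\end{equation}
If $\Delta$ is the difference of two roots and $s_j$ is the average of $g'$ between their $j$-th coordinates, the left side is zero. This proves uniqueness. With $s=g'(x)$, \eqref{coercive} shows that $H\diag(wg'(x))$ is invertible on $\VC$, with inverse of norm at most $2/a$. Let $K$ be $H$ followed by this inverse. The implicit function theorem gives openness, smoothness, holomorphy, and \eqref{derivative}.

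By \eqref{derivative} and \eqref{lev}, each $x_i$ has gradient at most $C\sqrt h$ on $\Omega$. Also by \eqref{lev}, $\|H\diag(z)H\|\le\sqrt h\|z\|$ for every $z$, so $\mu$ is $C\sqrt h$-Lipschitz. Hence $\rho$ is locally $C\sqrt h$-Lipschitz on $\Omega$.

If a sequence of points with $\rho\le r'<4r$ converges in $\mathcal{B}$, a subsequence of their roots converges, and so the limit lies in $\Omega$. Thus $\rho$ tends to $4r$ at the boundary of $\Omega$ in $\mathcal{B}$. Following a segment until it first leaves $\Omega$ now shows that $\rho$ is $C\sqrt h$-Lipschitz on the convex set $\mathcal{B}$. The claim for $\delta_i$ follows from the product rule, since $\chi$ vanishes near every point outside $\Omega$.
\end{proof}

Because $h$ is small, Lemma \ref{local} implies that
\begin{equation}\label{onestep}
\text{changing one pair $(w_j,y_j)$ within $\mathcal{B}$ changes $\rho$ by at most $r/4$.}
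\end{equation}

\subsection{Replacing Assignments by Their Probabilities}

Write $\omega^{(j)}$ for $\omega$ with its $j$-th coordinate set to zero.

\begin{lemma}\label{replace}
Let $\Phi(w,x)$ be holomorphic and bounded by $1$ for $\|w\|_\infty<5$ and $x\in\VC$ with $\|x-\theta\|_\infty<4r$. Put $\Psi(w,y)=\chi(w,y)\Phi(w,x(w,y))$. Then, for $0\le k\le N$,
\[
|\E\Psi(\omega,y^k)-\E\Phi(\omega,\theta)|\le3N\max_{0\le j\le k}P\big(\rho(\omega,y^j)>r\big).
\]
\end{lemma}

\begin{proof}
Call the maximum $\varepsilon$, and fix $1\le j\le k$. The event $G=\{\rho(\omega^{(j)},y^{j-1})\le3r/2\}$ does not involve $(\omega_j,\tilde T_j)$. By \eqref{onestep}, $P(G^c)\le\varepsilon$.

Condition on the variables of all other units, and suppose that $G$ holds. By \eqref{onestep}, $\rho<2r$ for every admissible value of $(w_j,y_j)$. So $\chi=1$ there, and $\Psi$ is holomorphic in $w_j$ on the disc of radius $5$. Let $x^0$ and $K^0$ be the values of $x$ and $K$ at $w_j=0$. Neither depends on $y_j$, which drops out of \eqref{score} when $w_j=0$. By \eqref{key} and \eqref{derivative}, the average of $\Psi$ over $\omega_j$ is
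\[
\Phi+\partial_{w_j}\Phi+\big(y_j-g(x^0_j)\big)\,\partial_x\Phi\,[K^0_j].
\]
Here $K^0_j$ is the $j$-th column of $K^0$, and $\Phi$ and its derivatives are evaluated at $(\omega^{(j)},x^0)$.

This expression is affine in $y_j$. Its mean at $y_j=\tilde T_j$ therefore equals its value at $y_j=p_j$. It follows that $|\E\Psi(\omega,y^j)-\E\Psi(\omega,y^{j-1})|\le2\varepsilon$.

Finally, when $y=y^0=p$, the vector $\theta$ solves \eqref{score} for every $w$. Hence $\Psi(\omega,p)=\Phi(\omega,\theta)$ whenever $\rho(\omega,p)\le r$, and the two differ by at most $1$ otherwise. The total error is at most $(2k+1)\varepsilon$.
\end{proof}

\begin{lemma}\label{induction}
For all $0\le k\le N$ and all $i$, we have $P(\rho(\omega,y^k)>r)\le e^{-c/h}$ and $\E|\delta_i(\omega,y^k)|^2\le Ch$.
\end{lemma}

\begin{proof}
Write $\rho_k=\rho(\omega,y^k)$. By \eqref{conc} and Lemma \ref{local}, there is a constant $c_1>0$, the same for all $k$, such that $\E\rho_k\le3r/4$ implies $P(\rho_k>r)\le\varepsilon$, where $\varepsilon=e^{-c_1/h}$.

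We show by induction that $\E\rho_k\le r/2$. For $k=0$, this follows from $\rho_0\le\mu(\omega)$ and \eqref{matrix}. Suppose it holds for all indices below $k$. By \eqref{onestep}, $\E\rho_k\le3r/4$, so $P(\rho_j>r)\le\varepsilon$ for all $j\le k$. Lemma \ref{replace} with $\Phi=x_i-\theta_i$ gives $|\E\delta_i(\omega,y^k)|\le3N\varepsilon$. The first bound in \eqref{conc} then gives
\[
\E\max_i|\delta_i(\omega,y^k)|\le3N\varepsilon+C\sqrt{h\log N}.
\]
Since $\rho\le\mu+\max_i|\delta_i|+4r\mathbf{1}\{\rho>r\}$, we obtain
\[
\E\rho_k\le C\sqrt{h\log N}+(3N+1)\varepsilon.
\]
The right side does not depend on $k$, and it is at most $r/2$ when $c_0$ is small. This closes the induction. The second claim follows from the bound on $\E\delta_i$ and from $\Var(\delta_i)\le Ch$.
\end{proof}

The root $x(w,y)$ was singled out using the unknown $\theta$. The next lemma, proved in Appendix \ref{unique}, says that the analyst finds it anyway.

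\begin{lemma}\label{global}
With probability at least $1-e^{-c/h}$, we have $\rho(\omega,\tilde T)\le r$ and $\hat\theta=x(\omega,\tilde T)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{fit}]
On the event of Lemma \ref{global}, $\Phi(\omega,\hat\theta)=\Psi(\omega,y^N)$ and $\hat\theta_i-\theta_i=\delta_i(\omega,y^N)$. Off that event, all four quantities are bounded. Apply Lemmas \ref{replace} and \ref{induction}.
\end{proof}

\subsection{Leaving Out One Unit}

Let $f$ be $1/g$ or $1/(1-g)$, and let $F_i$ be the average of $\omega_if(\hat\theta_i)$ over $\omega_i$ alone. The event $G_i=\{\rho(\omega^{(i)},\tilde T)\le3r/2\}$ does not involve $(\omega_i,\xi_i,T_i)$. By \eqref{onestep} and Lemma \ref{induction}, it has probability at least $1-e^{-c/h}$.

On $G_i$, the root is holomorphic in $w_i$ on the disc of radius $5$. By the second identity in \eqref{key}, the average of $\omega_if(x_i(\omega,\tilde T))$ over $\omega_i$ is then $f(x_i(\omega^{(i)},\tilde T))$. Let $\Lambda_i$ be this value on $G_i$ and zero elsewhere. It depends only on the variables of the other units. By Lemma \ref{global} and boundedness,
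\begin{equation}\label{loo}
\E|F_i-\Lambda_i|^2\le e^{-c/h}.
\end{equation}

\begin{proof}[Proof of \eqref{mainbias}]
Take $f=1/g$. Up to errors of size $e^{-c/h}$,
\[
\E[T_i\omega_if(\hat\theta_i)]\approx\E[T_i\Lambda_i]=p_i\,\E\Lambda_i\approx p_i\,\E[\omega_if(\hat\theta_i)]\approx p_if(\theta_i)=1.
\]
The first two approximations use \eqref{loo}. The third is Theorem \ref{fit}, applied to a constant multiple of $w_if(x_i)$. Thus $|\E[T_i\hat U_i]-1|\le e^{-c/h}$. In the same way, $|\E[(1-T_i)\hat U_i]+1|\le e^{-c/h}$. Multiply by $t_i$ and $c_i$, respectively, and average over $i$.
\end{proof}

\section{Variance Estimation}\label{variance}

\subsection{Variance of $\hat\tau$}

We now prove \eqref{mainlinear}. By scaling, assume $M=1$. Put $A_i=|t_i|+|c_i|+|v_i|$. By \eqref{normal}, $\|v\|\le C\|u\|$, so $\sum_iA_i^2\le CN$ and $\sigma\le C$. Define
\[
\psi_i(y,z)=\frac{y\,t_i}{g(z)}-\frac{(1-y)c_i}{1-g(z)},\qquad
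\eta_i(y,z)=\psi_i(y,z)-v_i\big(y-g(z)\big).
\]
Direct calculation gives
\begin{equation}\label{eta}
\eta_i(y,\theta_i)=\tau_i+(u_i-v_i)(y-p_i),\qquad
\partial_z\eta_i(p_i,\theta_i)=-g'(\theta_i)(u_i-v_i).
\end{equation}

By definition, $N\hat\tau=\re\E[\sum_i\omega_i\psi_i(T_i,\hat\theta_i)\mid T]$. Since $\E[\xi_i\Lambda_i\mid T]=0$, \eqref{loo} shows that replacing $T_i$ by $\tilde T_i$ in $\psi_i$ changes this by at most $e^{-c/h}$ in $L^2$. Because $v\in V$, equation \eqref{score} lets us replace $\psi_i$ by $\eta_i$ in the sum at any root. On $\Omega$, define the remainder
\[
Q(w,y)=\sum_iw_i\big[\eta_i(y_i,x_i(w,y))-\eta_i(y_i,\theta_i)\big].
\]
All the sums involved are bounded by $CN$. Lemma \ref{global} and \eqref{eta} therefore give
\begin{equation}\label{expansion}
N(\hat\tau-\bar\tau)-\sum_i(u_i-v_i)(T_i-p_i)=\re\E\big[(\chi Q)(\omega,\tilde T)\mid T\big],
\end{equation}
up to an error of at most $e^{-c/h}$ in $L^2$. By \eqref{mainbias}, the mean of the left side is at most $e^{-c/h}$ in absolute value. Since $Nh\ge1$, it suffices to show that $\Var(\chi Q)\le CNh$.

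We bound the gradient of $Q$. With $x$ held fixed, the derivatives in $w_i$ and $y_i$ are at most $CA_i|x_i-\theta_i|$. The dependence through $x$ contributes $\sum_iw_i\,\partial_z\eta_i(y_i,x_i)\,dx_i$, where $dx\in\VC$ and $\|dx\|\le C\|(dw,dy)\|$ by \eqref{derivative}. Put $\zeta_i=w_i\,\partial_z\eta_i(y_i,\theta_i)$. Since $|\partial_z^2\eta_i|\le CA_i$, we obtain
\[
\|\nabla Q\|^2\le C\|H\zeta\|^2+C\sum_iA_i^2|x_i-\theta_i|^2\qquad\text{on }\Omega.
\]

At $(\omega,\tilde T)$ the $\zeta_i$ are independent, and $H\E\zeta=0$ by \eqref{eta} and \eqref{normal}. Thus
\[
\E\|H\zeta\|^2=\sum_iH_{ii}\Var(\zeta_i)\le Ch\sum_iA_i^2\le CNh.
\]
Near any point with $\rho\le r$, we have $\chi Q=Q$ and $x_i-\theta_i=\delta_i$. Everywhere, $\chi Q$ is $CN$-Lipschitz. By \eqref{conc} and Lemma \ref{induction},
\[
\Var(\chi Q)\le CNh+C\sum_iA_i^2\,\E|\delta_i|^2+CN^2e^{-c/h}\le CNh.
\]
This completes the proof of Theorem \ref{main}. \qed

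\subsection{Estimating the Variance}

The variance needs only to be estimated consistently, so plug-in values suffice. Let $\bar\theta=\re\E[\hat\theta\mid T]$ and $\hat p=g(\bar\theta)$, and let $\tilde U_i$ be $U_i$ with $\hat p_i$ in place of $p_i$. Let $\hat v\in V$ be the weighted least squares fit of $Y_i\tilde U_i^2$ on the covariates, with weights $g'(\bar\theta_i)$. Define
\[
\hat\sigma^2=\frac1N\sum_{i=1}^N\big[Y_i\tilde U_i-\hat v_i(T_i-\hat p_i)-\hat\tau\big]^2.
\]

\begin{theorem}\label{interval}
Consider a sequence of populations with $N\to\infty$ that satisfy Assumptions \ref{model} and \ref{leverage} with the same $g$ and $B$. Suppose that $M>0$, that $\sigma/M$ is bounded away from zero, and that $\max_i(t_i^2+c_i^2)=o(NM^2)$. Then $\sqrt N(\hat\tau-\bar\tau)/\sigma$ converges in distribution to a standard normal, and
\[
\hat\sigma^2=\sigma^2+\frac1N\sum_{i=1}^N(\tau_i-\bar\tau)^2+o_P(M^2).
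\]
\end{theorem}

The proof is in Appendix \ref{consistency}. Under these conditions, the interval $\hat\tau\pm z_{1-\alpha/2}\hat\sigma/\sqrt N$ has asymptotic coverage at least $1-\alpha$, with equality when the treatment effect is constant.

\section{Imputing the Potential Outcomes}\label{imputing}

The LOOP estimator reduces variance by subtracting a prediction $\hat m_i$ from $Y_i$. Here the prediction should also be independent of the estimated weight, so we divide the units into two groups.

We first note that both groups can be given leverage at most $3h$. Choose a group $S$ by fair coin flips. As in \eqref{matrix}, $\|H\diag(\mathbf{1}_S-\frac12)H\|$ has mean at most $C\sqrt{h\log N}$, so it is at most $1/6$ with probability at least $1/2$. In that case every $x\in V$ has at least a third of its squared norm in each group, and the claim follows from \eqref{lev}. The condition involves only the covariates, so we may redraw until it holds.

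Fix such a division, and compute the weights $\hat U_i$ separately within each group. Compute $\hat m_i$ by any algorithm, such as a random forest, from the covariates and the data of the group that does not contain $i$. Define
\[
\hat\tau_{\mathrm{adj}}=\frac1N\sum_i(Y_i-\hat m_i)\hat U_i,\qquad
\tilde M^2=\frac1N\sum_i\E\big[(t_i-\hat m_i)^2+(c_i-\hat m_i)^2\big].
\]

\begin{theorem}\label{adjusted}
Suppose that Assumption \ref{model} holds, $3h\le c_0/\log N$, and $\tilde M<\infty$. Then $|\E\hat\tau_{\mathrm{adj}}-\bar\tau|\le\tilde Me^{-c/h}$. For the logistic link and any fixed $m^*\in\mathbb{R}^N$,
\[
\big[N\,\E(\hat\tau_{\mathrm{adj}}-\bar\tau)^2\big]^{1/2}
\le\left[\frac1N\sum_i\frac{(m_i-m_i^*)^2}{p_i(1-p_i)}\right]^{1/2}
+C\left[\frac1N\sum_i\E(\hat m_i-m_i^*)^2\right]^{1/2}+C\tilde M\sqrt h.
\]
\end{theorem}

\begin{proof}
Consider one group, and condition on the data of the other group and on any randomness in the algorithm. Then $t_i-\hat m_i$ and $c_i-\hat m_i$ are fixed potential outcomes with the same effects $\tau_i$, so Theorem \ref{main} applies. This gives the bound on the bias and the last term above.

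The leading term in \eqref{mainlinear} is linear in $m-\hat m=(m-m^*)+(m^*-\hat m)$. The contributions of $m-m^*$ from the two groups are independent, and \eqref{noloss} bounds their variances. This gives the first term. Applying \eqref{noloss} conditionally to $m^*-\hat m$ gives the second.
\end{proof}

When the predictions converge to $m^*$ in mean square and $\tilde M$ is bounded, only the first term remains. Its square, divided by $N$, is the variance of the estimator of \cite{LOOP} with known probabilities and predictions $m^*$.

\section{A Lower Bound}\label{lower}

We return to strata of size $k$, for which $h=1/k$. The argument matches moments, as in \cite{Zeng}. A related gap, exponentially small in the number of periods, appears in the bounds for panel data of Chernozhukov et al.\ \cite{CFHN}.

\begin{theorem}\label{lowerthm}
Let $g$ and $B$ be as in Assumption \ref{model}, and put $\gamma=[g(B)-g(-B)]/(2e)$. Let $k$ divide $N$, and let the covariates be the indicators of $N/k$ strata of size $k$. For every estimator $\check\tau$ with finite expectation, there are $\theta\in V$ with $\|\theta\|_\infty\le B$ and outcomes $t_i\in\{-1,1\}$, $c_i=0$, such that
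\[
\big[\E(\check\tau-\bar\tau)^2\big]^{1/2}\ge|\E\check\tau-\bar\tau|\ge\gamma^{1/h}.
\]
\end{theorem}

\begin{proof}
Let $\pi_0<\dots<\pi_k$ run from $g(-B)$ to $g(B)$ in equal steps of size $d$. We define two priors, labeled $+$ and $-$. Independently in each stratum, draw $\ell\in\{0,\dots,k\}$ with probability $\binom k\ell/(W\pi_\ell)$, where $W\le2^k/\pi_0$ is the normalizing constant. Give every unit of the stratum the probability $\pi_\ell$ and the treated outcome $\pm(-1)^\ell$.

The data have the same distribution under both priors. A stratum with no treated unit reveals no treated outcome, and this event has the same probability under both. Now take a particular assignment with $n\ge1$ treated units, together with a particular value of their outcome. The two probabilities differ, up to sign, by
\[
\frac1W\sum_{\ell=0}^k(-1)^\ell\binom k\ell\pi_\ell^{\,n-1}(1-\pi_\ell)^{k-n}.
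\]
This is a $k$-th difference of a polynomial of degree $k-1$, so it is zero.

On the other hand, the prior means of $\bar\tau$ are $\pm\beta$, where
\[
\beta=\frac1W\sum_{\ell=0}^k(-1)^\ell\binom k\ell\frac1{\pi_\ell}
=\frac{k!\,d^k}{W\pi_0\pi_1\cdots\pi_k}\ge\frac{k!\,d^k}{2^k}\ge\gamma^k.
\]
The average biases of $\check\tau$ under the two priors thus differ by $2\beta$. Some population in the support of one prior therefore has absolute bias at least $\beta$.
\end{proof}

These populations have $M=1$. So the exponent in \eqref{mainbias} is optimal up to a constant factor. Moreover, if $k\le\log N/[4\log(1/\gamma)]$, every estimator has worst-case root mean squared error at least $N^{-1/4}$. No guarantee of the rate $N^{-1/2}$ can therefore hold under Assumption \ref{leverage} with a large constant in place of $c_0$.

\section{Discussion}\label{discussion}

Post-stratification remains nearly unbiased with a great many unknown assignment probabilities, because they cancel exactly. We have shown that, under Assumptions \ref{model} and \ref{leverage}, a guarantee of the same order holds for any fixed covariate matrix, with the reciprocal of the largest leverage in the role of the stratum size. The covariates may be continuous or discrete, and they may include crossed fixed effects. No model for the outcomes is needed.

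The results have limits. The assignment model must be correct, and the constants depend on the bound $B$. We have not evaluated $c_0$, which may be small, and we report no simulations. The lower bound concerns the least favorable covariates with a given leverage; particular covariate matrices may allow more. We give no upper bound when $h>c_0/\log N$.

\appendix

\section{Uniqueness and Computation of the Root}\label{unique}

We prove Lemma \ref{global}. In this appendix, $C_1$ denotes constants that depend on $g$ and $R$ but not on $r$. Work on the event $\rho(\omega,\tilde T)\le r$, which has probability at least $1-e^{-c/h}$ by Lemma \ref{induction}, and put $x^*=x(\omega,\tilde T)\in D$. We show that, outside a further event of probability $e^{-c/h}$,
\begin{equation}\label{monotone}
\re\sum_j\overline{(x_j-x_j^*)}\,\omega_j\big(g(x_j)-g(x_j^*)\big)\ge\frac a2\|x-x^*\|^2\qquad\text{for all }x\in D.
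\end{equation}
The left side vanishes at any root, so this proves the lemma.

For $z,z'\in R$, let $s(z,z')$ be the average of $g'$ on the segment between them. This function is bounded and Lipschitz, and $\re s\ge a$. Put $\Delta=x-x^*$ and $\alpha_j=[s(x_j^*,x_j)-g'(\theta_j)]|\Delta_j|^2$. The sum in \eqref{monotone} equals
\[
\sum_js(x_j^*,x_j)|\Delta_j|^2+\sum_j(\omega_j-1)g'(\theta_j)|\Delta_j|^2+\sum_j(\omega_j-1)\alpha_j.
\]
The first sum has real part at least $a\|\Delta\|^2$. The second has modulus at most $\mu(\omega)\|\Delta\|^2\le r\|\Delta\|^2$. It suffices to bound the third by $C_1r\|\Delta\|^2$ and to require $(1+C_1)r\le a/2$.

If $|\Delta_j|\le3r$, then $|\alpha_j|\le C_1r|\Delta_j|^2$. By \eqref{lev}, this settles the case $\|\Delta\|\le r/\sqrt h$.

For larger $\Delta$ we use the dual Sudakov inequality \cite[Section 3.3]{LT}. It states that, for any norm $\|\cdot\|_*$ on a Euclidean space, the Euclidean ball of radius $\lambda$ can be covered by at most $\exp\{C_1(\lambda\,\E\|\Gamma\|_*/\kappa)^2\}$ balls of radius $\kappa$ in that norm, where $\Gamma$ is a standard Gaussian vector. On $\VC$, viewed as a real space, $\E\|\Gamma\|_\infty\le C_1\sqrt{h\log N}$. For $\ell\ge1$, let $\lambda_\ell=2^\ell r/\sqrt h$. The set
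\[
\{\Delta\in\VC:\|\Delta\|\le\lambda_\ell,\ \|\Delta\|_\infty\le\mathrm{diam}\,R\}
\]
then contains a nonrandom $r^2$-net in the supremum norm with at most $\exp(C_1\lambda_\ell^2h\log N/r^4)$ points.

Let $\Pi$ be the nearest-point projection onto $R$. For a point $\Delta'$ of the net, define
\[
\alpha_j'=\big[s\big(\theta_j,\Pi(\theta_j+\Delta_j')\big)-g'(\theta_j)\big]\,|\Delta_j'|^2\,\mathbf{1}\{|\Delta_j'|\ge2r\}.
\]
These numbers are nonrandom, and $\sum_j|\alpha_j'|^2\le C_1\lambda_\ell^2$. Hoeffding's inequality gives
\[
P\Big(\Big|\sum_j(\omega_j-1)\alpha_j'\Big|>r\lambda_\ell^2\Big)\le4\exp(-r^2\lambda_\ell^2/C_1).
\]
When $c_0$ is small, a union bound over the nets and over $\ell$ shows that the probability that any of these events occurs is at most $\sum_{\ell\ge1}4e^{-c4^\ell/h}\le e^{-c/h}$.

Suppose that none occurs. Choose $\ell$ with $\lambda_\ell/2<\|\Delta\|\le\lambda_\ell$, and a net point with $\|\Delta-\Delta'\|_\infty\le r^2$. We claim that $|\alpha_j-\alpha_j'|\le C_1r|\Delta_j|^2$ for every $j$. If $|\Delta_j'|<2r$, then $\alpha'_j=0$ and $|\Delta_j|\le3r$, which was treated above. Otherwise $|\Delta_j|\ge r$, so $\big||\Delta_j'|^2-|\Delta_j|^2\big|\le3r|\Delta_j|^2$. Also $|x_j^*-\theta_j|\le r$ and $|x_j-\Pi(\theta_j+\Delta_j')|\le2r$, so the claim follows from the Lipschitz property of $s$. Hence
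\[
\Big|\sum_j(\omega_j-1)\alpha_j\Big|\le r\lambda_\ell^2+C_1r\|\Delta\|^2\le C_1r\|\Delta\|^2,
\]
which proves \eqref{monotone}. \qed

\medskip
Inequality \eqref{monotone} also gives an algorithm. Start at $x=0$, and repeatedly replace $x$ by the projection of $x+\lambda H[\omega(\tilde T-g(x))]$ onto $D$. Each projection is a convex quadratic program. When \eqref{monotone} holds, each step multiplies $\|x-x^*\|^2$ by at most $1-a\lambda+C\lambda^2$. A small constant $\lambda$ therefore gives geometric convergence.

The expectation in \eqref{coil} can be replaced by an average over $J$ independent draws of $(\omega,\xi)$. The estimate from one draw is bounded by $CM$. This replacement thus adds no bias and adds at most $CM^2/J$ to the variance, so Theorem \ref{main} continues to hold when $J\ge N/h$.

\section{Proof of Theorem \ref{interval}}\label{consistency}

Take $M=1$. By \eqref{lev}, $\max_iv_i^2\le CNh=o(N)$, and so $\max_iA_i^2=o(N)$. The independent terms $(u_i-v_i)(T_i-p_i)$ are bounded by $CA_i$ and have total variance $N\sigma^2$. Lindeberg's theorem and \eqref{mainlinear} give the normal limit.

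For the variance estimate, note that each $\bar\theta_i$ is a real point of $R$, and that $\E(\bar\theta_i-\theta_i)^2\le Ch$ by Theorem \ref{fit}. The normal equations for $\hat v$ give
\[
a\|\hat v-v\|\le\big\|H[g'(\bar\theta)(Y\tilde U^2-v)]\big\|
\le\big\|H[g'(\theta)(YU^2-v)]\big\|+C\|A(\bar\theta-\theta)\|.
\]
Since $\E[Y_iU_i^2]=u_i$, the first vector on the right has mean zero by \eqref{normal}. By independence, its expected squared norm is at most $Ch\sum_iA_i^2$. Hence $\E\|\hat v-v\|^2\le CNh$.

Let $\hat e_i$ be the bracket in the definition of $\hat\sigma^2$, and let
\[
e_i=Y_iU_i-v_i(T_i-p_i)-\bar\tau=\tau_i-\bar\tau+(u_i-v_i)(T_i-p_i).
\]
Then $|\hat e_i-e_i|\le CA_i|\bar\theta_i-\theta_i|+|\hat v_i-v_i|+|\hat\tau-\bar\tau|$, so $\E\|\hat e-e\|^2\le CNh=o(N)$.

The $e_i$ are independent, and $\|e\|^2/N$ has mean $\sigma^2+N^{-1}\sum_i(\tau_i-\bar\tau)^2\le C$. Its variance is at most $CN^{-2}\sum_i(1+A_i)^4\le CN^{-1}\max_i(1+A_i)^2$, which tends to zero. The stated expansion of $\hat\sigma^2=\|\hat e\|^2/N$ follows. \qed

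\end{document}
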